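# A Short Proof of the Dropping Threshold for a Single Queue with Retransmissions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A slotted queue with Bernoulli arrivals of rate $\lambda\in(0,1]$ is considered, in which the $k$-th transmission of a packet succeeds with probability $q_k$. A failed packet is either retransmitted or dropped at a penalty $\delta$, and each packet in the queue costs one unit per slot. Giovanidis, Wunder and Bühler studied the average cost optimal policy obtained as a limit of discount optimal policies. Their main theorem states that it stops retransmitting from a queue length threshold of at most $\delta\bar q+1-\lambda$, where $\bar q=\sup_{k\ge2}q_k$. We prove this theorem, for arbitrary success probabilities, from one scalar recursion and an elementary maximum principle. The proof needs no policy iteration, no value iteration and no shape property of the optimal cost. It also sharpens the bound: the policy drops at every queue length above $(1-\lambda)\delta\bar q$. The same principle shows that the policy is monotone in the queue length when ties are resolved by dropping, a property which those authors left open.

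## I. Introduction

An Automatic Retransmission reQuest (ARQ) protocol buys reliability with time. Every slot spent on a failed packet delays all the packets behind it, so a transmitter with a long backlog may do better by giving the packet up. A designer then needs to know how long the backlog can be before retransmissions stop paying off.

Giovanidis, Wunder and Bühler [1] formulated this question as a Markov Decision Problem. Their central result [1, Th. 2] is that, whatever the success probabilities, the optimal policy $\pi^*$ drops at all queue lengths from some threshold $l^{th}_{\pi^*}$ on, with

$$l^{th}_{\pi^*}\le\delta\max_k q_{k+1}+(1-\lambda).\tag{1}$$

Here $\pi^*$ is a limit of discount optimal policies as the discount factor $\beta$ tends to 1. The proof in [1], the only one known to us, runs policy iteration from the always-drop policy. It carries a threshold property, monotonicity and convexity through all the iterations, and lets $\beta\to1$ inside several of the steps. One of these steps, following [1, eq. (17)], discards $(1-\beta)$ times a discounted cost, although this quantity tends to an average cost rather than to zero.

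Threshold policies for aborting service in other queueing models were established by Brouns and van der Wal [2], [3]. Ertiningsih, Bhulai and Spieksma [4] bound optimal thresholds in several controlled queues by starting value iteration from a suitable function. The passage from discounted to average costs used below is due to Sennott [5].

In the current work we compare the optimal cost directly with the cost of always dropping. The proof has two steps.

1. If the controller is going to drop in all later slots, then at long queues it should also drop now. This follows from a scalar recursion.
2. The saving of the optimal policy over always dropping is therefore earned only at short queues. The queue descends one packet at a time, so keeping a packet can only postpone that saving.

The always-drop policy and its recursion are taken from the initialization of the proof in [1]. The second step replaces the whole induction over policies. It rests on a standard maximum principle for discounted chains, and it is close in spirit to [4] and to the one-step look-ahead rule of optimal stopping [6].

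Sections II and III set up the model and the decision problem. Section IV states the threshold theorem, followed by monotonicity results on which its proof does not depend. Section V discusses the bound and gives a counterexample to the always-drop condition of [1, Th. 3]. Section VI concludes, and the proofs are in the Appendix. All references to [1] are to its arXiv version.

## II. The Queue and Its Retransmission Protocol

The model is that of [1]. In each slot one packet arrives with probability $\lambda\in(0,1]$, independently of everything else. If the queue is not empty, its first packet is transmitted. The $k$-th attempt for a packet succeeds with probability $q_k\in[0,1]$ and fails with probability $p_k=1-q_k$. We put

$$\bar q=\sup_{k\ge1}q_{k+1},$$

which is the maximum in (1) whenever that exists.

The state $(l,k)$ consists of the queue length $l\ge1$ and the attempt number $k\ge1$. The empty queue is a single state, written $(0,1)$. Action $a=0$ (*continue*) keeps the packet if the attempt fails. Action $a=1$ (*drop*) removes it whatever the outcome. For $l\ge1$, the expectation of a function $f$ at the next state is accordingly

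$$\begin{aligned}
P_1f(l,k)&=(1-\lambda)f(l-1,1)+\lambda f(l,1),\\
P_0f(l,k)&=q_kP_1f(l,k)+p_k\left[(1-\lambda)f(l,k+1)+\lambda f(l+1,k+1)\right].
\end{aligned}\tag{2}$$

For the empty queue, $P_af(0,1)=(1-\lambda)f(0,1)+\lambda f(1,1)$ under both actions.

## III. The Markov Decision Problem with Average Cost

A lost packet is charged $\delta>0$. The expected cost of a slot is thus $c_a(l,k)=l+\delta ap_k$ for $l\ge1$, and $c_a(0,1)=0$. With $S_n$ and $A_n$ the state and action in slot $n$, the aim is to minimize

$$\limsup_{N\to\infty}\frac1N\,\mathbf E\sum_{n=1}^Nc_{A_n}(S_n)\tag{3}$$

over all history dependent randomized policies.

### *A. The Discounted Problem*

For $0<\beta<1$ let $J_\beta$ be the infimum of $\mathbf E\sum_{n\ge1}\beta^{n-1}c_{A_n}(S_n)$, as a function of the initial state. Every policy has finite discounted cost, because the queue grows by at most one packet per slot. Write $T_af=c_a+\beta P_af$.

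We use the following textbook fact, valid for countably many states, finitely many actions and non-negative costs [7, Ch. 4]. The Bellman equation

$$J_\beta=\min\{T_0J_\beta,\,T_1J_\beta\}\tag{4}$$

holds, and any stationary policy attaining the minimum is discount optimal.

For $l\ge1$ define

$$\begin{aligned}
Df(l,k)&=f(l,k)-f(l-1,1),\\
Gf(l,k)&=\beta\left[(1-\lambda)Df(l,k+1)+\lambda Df(l+1,k+1)\right].
\end{aligned}$$

Thus $Gf$ is the price of keeping a failed packet when future costs are measured by $f$. From (2) we get, as in [1, eq. (16)],

$$T_0f(l,k)-T_1f(l,k)=p_k\left[Gf(l,k)-\delta\right].\tag{5}$$

Hence the policy $\pi_\beta$ that drops at $l\ge1$ exactly when $GJ_\beta(l,k)\ge\delta$ is discount optimal. The action at the empty queue has no effect. We set it to 1, so that the always-drop policy has threshold 0, as it does in [1].

### *B. Vanishing Discount*

The average cost alone does not determine the actions at transient states. As in [1, Sec. III-A], the optimal policy is therefore selected by letting $\beta\to1$.

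**Definition 1** *A **limit policy** $\pi^*$ is a pointwise limit of $\pi_\beta$ along some sequence $\beta\uparrow1$. Its **threshold** $l^{th}_{\pi^*}$ is the least integer $m\ge0$ such that $\pi^*(l,k)=1$ at all states with $l\ge m$.*

Limit policies exist by a diagonal argument.

**Proposition 1** *Every limit policy minimizes (3) from every initial state.*

In [1] the link between the two criteria is quoted from the general theory. We verify it in Appendix E for completeness. It is not used in the proof of the threshold theorem.

## IV. Structure of the Optimal Policy

The only way out of the region $\{l\ge m\}$ is through the state $(m-1,1)$. This gives the following maximum principle.

**Lemma 1** *Let $0<\beta<1$ and $m\ge1$. Let $f$ be a bounded function with $f\le\beta\max_aP_af$ at all states with $l\ge m$. Then at all these states*

$$f(l,k)\le\max\{0,\,f(m-1,1)\}.$$

We can now state the main result, which contains [1, Th. 2].

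**Theorem 1** *Let $0<\lambda\le1$, $\delta>0$ and $\{q_k\}$ be arbitrary, and put*

$$L=\lfloor(1-\lambda)\delta\bar q\rfloor+1.$$

*There is $\beta_0<1$ such that*

$$GJ_\beta(l,k)>\delta\qquad\text{for all }\beta\in(\beta_0,1),\ l\ge L,\ k\ge1.\tag{6}$$

*Consequently every limit policy satisfies $\pi^*(l,k)=1$ for all $l\ge L$ and all $k$, and*

$$l^{th}_{\pi^*}\le\min\{L,\ \delta\bar q+1-\lambda\}.\tag{7}$$

Since (6) is strict, the conclusion does not depend on how ties in (4) are resolved. At these states a tie occurs only if $p_k=0$, and then the two actions have the same cost and the same transitions.

The case $L=1$ gives the following.

**Corollary 1** *If $(1-\lambda)\delta\bar q<1$, the only limit policy is to always drop.*

The remaining statements describe the policy below the threshold.

**Lemma 2** *If $\delta/(1+\delta)\le\beta<1$, then $0\le DJ_\beta(l,k)\le DJ_\beta(l+1,k)$ for all $l,k\ge1$.*

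**Theorem 2** *Let $\pi$ be a limit policy, or $\pi=\pi_\beta$ with $\delta/(1+\delta)\le\beta<1$. The following hold on the states with $l\ge1$.*

*(a) For arbitrary $\{q_k\}$, $\pi(l,k)$ is non-decreasing in $l$.*

*(b) If $\{q_k\}$ is non-increasing, $\pi(l,k)$ is non-decreasing in $k$. If $\{q_k\}$ is non-decreasing, $\pi(l,k)$ is non-increasing in $k$.*

Part (a) was observed numerically and left unproved in [1, Sec. IV]. Part (b) recovers the thresholds in $k$ of [1, Ths. 1 and 4], which may be infinite. It does not need the assumption $q_k\to1$ of the latter theorem.

## V. Consequences for Design

By Theorem 1, a queue that starts empty and follows a limit policy never holds more than $L$ packets. For large $\delta\bar q$, this bound is about $1-\lambda$ times the bound (1). Table I compares both with the two examples of [1, Table II], which were computed there on a truncated state space with $\beta=0.99$.

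**Table I. Bounds on the threshold for $\lambda=0.4$**

| $q_k$ | $\delta$ | Bound (1), rounded down | $L$ | Threshold reported in [1] |
|---|---|---|---|---|
| $e^{-0.9k}$ | 40 | 7 | 4 | 3 |
| $1-e^{-0.9k}$ | 4 | 4 | 3 | 3 |

The constant 1 in Corollary 1 cannot be increased. Let $\lambda<1$, $q_k\equiv q\in(0,1)$ and $p=1-q$. Always dropping has average cost $\lambda(1+\delta p)$. If instead we continue exactly when $l=1$, the queue length is a birth-death chain on $\{0,1,2\}$ with stationary law

$$(\nu_0,\nu_1,\nu_2)\ \propto\ \left(\frac{q(1-\lambda)}{\lambda},\ 1,\ \frac{p\lambda}{1-\lambda}\right).$$

Its average cost is

$$\nu_1+\nu_2(2+\delta p)=\lambda(1+\delta p)+\nu_1p\left(\frac1{1-\lambda}-\delta q\right),$$

which is strictly smaller whenever $(1-\lambda)\delta q>1$.

This example also shows that [1, Th. 3] does not hold as stated. That theorem asserts that always dropping is optimal if

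$$\delta\le\frac{1+\lambda/(1-\lambda)+\lambda}{1+(1-\lambda)p_1-\min_{k\ne1}p_k}.$$

For $\lambda=1/2$ and $q=0.9$ the right side is $50/19$, so $\delta=5/2$ qualifies. Yet always dropping costs $0.625$, while the policy above costs $0.6125$. Corollary 1 is a valid replacement.

## VI. Conclusions

The queue length threshold of [1] follows from a single comparison with the always-drop policy. The comparison works because the queue can fall below a given level only through one state. It holds for arbitrary success probabilities and improves the bound on the buffer size. Applied to increments of the optimal cost, the same maximum principle gives monotonicity of the limit policies in the queue length.

## Appendix

We write $J$ for $J_\beta$. Parts A and B form the complete proof of Theorem 1.

### A. Proof of Lemma 1

*Proof:* Let $s$ be the supremum of $f$ over the states with $l\ge m$. By (2), each successor of such a state either has $l\ge m$ or equals $(m-1,1)$. Hence $s\le\beta\max\{s,f(m-1,1)\}$. If $s>f(m-1,1)$, this reads $s\le\beta s$, so $s\le0$. ∎

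### B. Proof of Theorem 1

*Proof:* Let $V$ be the discounted cost of always dropping, so that $V=T_1V$.

*Step 1: (6) holds with $V$ in place of $J$.* Put $d_l=DV(l,1)$. Subtracting the equations $V=T_1V$ at neighbouring states gives

$$d_1=1+\delta p_1,\qquad d_{l+1}=1+\beta\left[(1-\lambda)d_l+\lambda d_{l+1}\right],\tag{8}$$

and $DV(l,k)=d_l+\delta(p_k-p_1)$. Solving for $d_{l+1}$,

$$d_{l+1}=\frac{1+\beta(1-\lambda)d_l}{1-\beta\lambda}.\tag{9}$$

For each fixed $l\ge1$ it follows that $d_{l+1}\to1+\delta p_1+l/(1-\lambda)$ as $\beta\uparrow1$, where the limit is $+\infty$ if $\lambda=1$. In particular $d_2\ge d_1$ for $\beta$ near 1. The right side of (9) is non-decreasing in $d_l$, so the whole sequence $\{d_l\}$ is then non-decreasing. Therefore, for all $l\ge L$ and all $k$,

$$GV(l,k)\overset{(8)}{=}d_{l+1}-1+\beta\delta(p_{k+1}-p_1)\ \ge\ d_{L+1}-1+\beta\delta(1-\bar q-p_1).$$

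The last expression does not depend on $(l,k)$. As $\beta\uparrow1$ it tends to $\delta+L/(1-\lambda)-\delta\bar q$, which exceeds $\delta$ by the choice of $L$. So there is $\beta_0<1$ such that $GV>\delta$ on $\{l\ge L\}$ for all $\beta\in(\beta_0,1)$.

*Step 2: $GJ\ge GV$ on $\{l\ge L\}$.* Fix such a $\beta$ and let $u=V-J$. For any given arrivals, always dropping yields the shortest possible queue in every slot, and its penalty is at most $\delta$ per slot. Hence $0\le u\le\delta/(1-\beta)$.

At a state with $l\ge L$, Step 1 and (5) give $V\le T_aV$ for both actions. Choosing $a$ with $J=T_aJ$ at that state, we obtain

$$u\le T_aV-T_aJ=\beta P_au.$$

Lemma 1 now yields $u(m,k)\le u(m-1,1)$ for every $m\ge L$ and every $k$. Thus $Du\le0$, and hence $Gu\le0$, on $\{l\ge L\}$. There we conclude

$$GJ=GV-Gu\ge GV>\delta,$$

which is (6).

It follows that $\pi_\beta$ for $\beta>\beta_0$, and so every limit policy, drops on $\{l\ge L\}$. If $L=1$, the threshold is 0 and (7) holds. If $L\ge2$, then $\delta\bar q\ge1$, so $L\le\delta\bar q+1-\lambda\delta\bar q\le\delta\bar q+1-\lambda$, and (7) holds again. ∎

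### C. Proof of Lemma 2

*Proof:* We have $T_1J(1,k)=1+\delta p_k+J(0,1)$. By (4) and (5),

$$DJ(1,k)=1+p_k\min\{\delta,GJ(1,k)\}.\tag{10}$$

At every state, including $(0,1)$, put

$$f(l,k)=J(l+1,k)-J(l,k)-\frac1{1-\beta}.$$

This function is bounded. Indeed, $0\le V-J\le\delta/(1-\beta)$ for every $\beta$, and $V(l+1,k)-V(l,k)=d_{l+1}$ is bounded because the recursion (9) has slope in $[0,1)$.

For $l\ge1$, (2) gives

$$T_aJ(l+1,k)-T_aJ(l,k)=\frac1{1-\beta}+\beta P_af(l,k).$$

By (4), therefore, $\beta\min_aP_af\le f\le\beta\max_aP_af$ on $\{l\ge1\}$. So Lemma 1 applies to both $f$ and $-f$.

By (10), $f(0,1)\le1+\delta-1/(1-\beta)\le0$. Lemma 1 for $f$ with $m=1$ gives $f\le0$ everywhere. Lemma 1 for $-f$ with $m=l$ then gives $f(l,k)\ge f(l-1,1)$. Rearranged, this is $DJ(l+1,k)\ge DJ(l,k)$.

Finally let $x=\inf_kDJ(1,k)$, which is finite since $J\ge0$. The monotonicity just proved gives $DJ\ge x$ and $GJ\ge\beta x$. If $x<0$, then (10) implies $x\ge1+\beta x$, that is $x\ge1/(1-\beta)$, a contradiction. Hence $DJ\ge0$. ∎

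### D. Proof of Theorem 2

*Proof:* Monotonicity survives pointwise limits. It therefore suffices to show that $GJ$ is monotone in the stated directions for $\beta\ge\delta/(1+\delta)$. For (a) this is immediate from Lemma 2.

For (b), let $\sigma=1$ if $\{q_k\}$ is non-increasing and $\sigma=-1$ if it is non-decreasing, so that $\sigma(p_k-p_{k+1})\le0$. Put $M=\min\{\delta,GJ\}$, which lies in $[0,\delta]$ by Lemma 2. By (4) and (5), $J(l,k)-p_kM(l,k)$ does not depend on $k$. Hence

$$\begin{aligned}
e(l,k)&:=\sigma\left[J(l,k)-J(l,k+1)\right]\\
&=\sigma(p_k-p_{k+1})M(l,k+1)+p_k\,\sigma\left[M(l,k)-M(l,k+1)\right],
\end{aligned}\tag{11}$$

and $s=\max\{0,\sup e\}$ is finite. By the definition of $G$,

$$\sigma\left[GJ(l,k)-GJ(l,k+1)\right]=\beta\left[(1-\lambda)e(l,k+1)+\lambda e(l+1,k+1)\right]\le\beta s.\tag{12}$$

The map $\min\{\delta,\cdot\}$ is non-decreasing and 1-Lipschitz, so the bound (12) also holds with $M$ in place of $GJ$. Then (11) gives $s\le\beta s$, so $s=0$. Now (12) is the required monotonicity. ∎

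### E. Proof of Proposition 1

*Proof:* We follow [5]. For any non-negative numbers $x_n$, the Abelian inequality [7, App. A] states that

$$\limsup_{\beta\uparrow1}\,(1-\beta)\sum_{n\ge1}\beta^{n-1}x_n\le\limsup_{N\to\infty}\frac1N\sum_{n=1}^Nx_n.$$

So from an initial state $S$, no policy has average cost below $\limsup_{\beta\uparrow1}(1-\beta)J_\beta(S)$. It remains to show that the average cost of $\pi^*$ does not exceed this number.

If $\lambda=1$, then $L=1$. By Theorem 1, both $\pi^*$ and $\pi_\beta$ for $\beta$ near 1 always drop. The cost per slot is then constant from the second slot on. This constant is both the average cost of $\pi^*$ and the limit of $(1-\beta)J_\beta(S)$.

Let $\lambda<1$ and $\beta\ge\delta/(1+\delta)$. From $0\le J\le T_1J$ we get $DJ(l,k)\le l+\delta+\lambda DJ(l,1)$. Taking $k=1$ first, and using Lemma 2 for the lower bound,

$$0\le DJ(l,k)\le\frac{l+\delta}{1-\lambda}.$$

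Hence $h_\beta=J_\beta-J_\beta(0,1)$ is non-negative and, at each state, bounded uniformly in $\beta$. The number $g_\beta=(1-\beta)J_\beta(0,1)=\beta\lambda h_\beta(1,1)$ is bounded as well.

Pass to a subsequence of the sequence defining $\pi^*$ along which $g_\beta\to g$ and $h_\beta\to h\ge0$ pointwise. At each state, (4) reads $g_\beta+h_\beta=c_a+\beta P_ah_\beta$, where $a$ is the action of $\pi_\beta$. The sums in (2) are finite, so in the limit

$$g+h=c_a+P_ah,$$

where $a$ is the action of $\pi^*$. Summing along the trajectory of $\pi^*$ and using $h\ge0$ gives

$$\mathbf E\sum_{n=1}^Nc_{A_n}(S_n)\le Ng+h(S).$$

The average cost of $\pi^*$ is thus at most $g$, which is the limit of $(1-\beta)J_\beta(S)$ along the subsequence. ∎
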